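# Sinkhorn Treatment Effects and Individual Effects: Sharp Worst-Case Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the Sinkhorn treatment effect (STE) can be when treatment moves each unit's outcome only a little. Shifting every outcome in $\mathbb R^d$ by the same vector of length $\delta$ gives an STE of $\delta^2/2$. We show that unequal shifts, none longer than $\delta$, can give $(3-2\sqrt2+o(1))\,d$ times this value, and no more. This constant comes from an exact limit: with regularization $\varepsilon$ and individual effects of length at most $x\sqrt{\varepsilon/d}$, the largest possible STE converges to $\varepsilon\log\cosh((\sqrt2-1)x)$ as $d\to\infty$. We also determine the worst case, up to a universal factor, for every dimension, regularization parameter, and distribution of effect sizes. It is of $L^2\log L$ type, so rare effects can be inflated without bound even for scalar outcomes. These results give sharp upper bounds on the Sinkhorn divergence in terms of Wasserstein distances, with no dependence on the diameter or smoothness of the distributions. They also turn confidence bounds for the STE into confidence bounds for individual effects.

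## 1 Introduction

A treatment effect is usually read as a summary of what treatment does to the units of a population. Let $Y_1\sim P_1$ and $Y_0\sim P_0$ be potential outcomes in $\mathbb R^d$, and let $\tau=Y_1-Y_0$ be the individual effect. The law of $\tau$ is not identified, even under randomization (Heckman et al., 1997). Familiar summaries of $(P_1,P_0)$ still say something about it. Neither the length of the average treatment effect nor the Wasserstein distance $W_2(P_1,P_0)$ can exceed the root mean square of $|\tau|$.

Agarwal & Luedtke (2026) recently proposed the *Sinkhorn treatment effect*

$$\mathrm{STE}=S_\varepsilon(P_1,P_0):=\mathrm{OT}_\varepsilon(P_1,P_0)-\tfrac12\mathrm{OT}_\varepsilon(P_1,P_1)-\tfrac12\mathrm{OT}_\varepsilon(P_0,P_0),$$

where, with $\Pi(\mu,\nu)$ the set of couplings,

$$\mathrm{OT}_\varepsilon(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int\tfrac12|y-y'|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\mid\mu\otimes\nu).$$

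They develop root-$n$ inference for it and argue that its magnitude reflects the geometry of the outcome space. Indeed, $\mathrm{STE}=|\tau|^2/2$ when $\tau$ is constant. This suggests reading $\sqrt{2\,\mathrm{STE}}$ as a distance by which outcomes have moved.

That reading can overstate the effect on every unit. Let $(Y_0,Y_1)=\pm(s,r)$ with a fair random sign, so that $|\tau|=|r-s|$. With $\beta=s^2/\varepsilon$,

$$\lim_{r\to s}\frac{2\,\mathrm{STE}}{(r-s)^2}=\tanh\beta+\frac{\beta}{\cosh^2\beta},$$

which is about $1.2$ at $\beta=1.2$. We ask how far this can go: *given the sizes of the individual effects, how large can the STE be?*

Existing results do not answer this. Joint convexity of $S_\varepsilon$ would give $2\,\mathrm{STE}\le\mathbb E|\tau|^2$, but Lavenant et al. (2024) showed that it fails. The approximations of $W_2^2/2$ by Genevay et al. (2019) and Chizat et al. (2020) have additive errors that do not shrink with the effects. The stability bounds of Eckstein & Nutz (2022) are linear in $W_2$ and depend on moments. Displacement smoothness (Carlier et al., 2024) implies $S_\varepsilon\le CW_2^2$ on a compact domain, with $C$ depending on the domain and on $\varepsilon$. Closest to our work, Feng (2026) proves a domain-free inequality in the opposite direction, $2S_\varepsilon\ge(1-1/\theta)W_2^2-\varepsilon d\log(2\theta)$ for $\theta>1$. That work also gives domain-free estimates for entropic self-transport, one of which we sharpen.

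**Our Contributions.**

1. We find the exact worst-case STE in high dimension, for every distribution of effect sizes at the critical scale $\sqrt{\varepsilon/d}$ (Thm. 4.1).
2. We find the worst case up to a universal factor for all $d$, all $\varepsilon$, and all distributions of effect sizes (Thm. 4.2).
3. We deduce that the best constant in $2S_\varepsilon\le A\,W_q^2$ is infinite for $q=2$. For $q>2$ it has order $d+1/(q-2)$ and is asymptotic to $(3-2\sqrt2)d$ (Cor. 4.3).
4. We obtain lower confidence bounds for individual effects from those for the STE (Sec. 4.4).

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|V\|_q=(\mathbb E|V|^q)^{1/q}$, and $W_q$ for the $q$-Wasserstein distance. The symbol $\asymp$ means equality up to universal positive factors. Throughout,

$$\kappa=\sqrt2-1,\qquad \kappa^2=3-2\sqrt2,\qquad \psi(x)=\log\cosh x .$$

The function $\psi$ is even, convex, and 1-Lipschitz, and it satisfies $\frac25\min(x^2,|x|)\le\psi(x)\le\min(x^2/2,|x|)$. The map $y\mapsto\psi(\sqrt y)$ is concave and vanishes at zero. It is therefore subadditive, and $\psi(tx)\le t^2\psi(x)$ for $t\ge1$.

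**Causal Setup.** A *population* is a law $Q$ of $\omega=(Y_0,Y_1)$ on $\mathbb R^d\times\mathbb R^d$ with bounded support. None of our constants depends on that support. The STE of any population is identified by a randomized experiment.

An *effect profile* is a nonincreasing, square-integrable function $\delta:(0,1)\to[0,\infty)$. A population *obeys* $\delta$ if $Q(|\tau|>\delta(u))\le u$ for all $u$. A constant profile thus bounds every individual effect, and every population obeys the decreasing rearrangement of its own $|\tau|$. Our object of study is

$$\mathscr W_{d,\varepsilon}(\delta)=\sup\{S_\varepsilon(P_1,P_0): Q\text{ obeys }\delta\}.$$

Dividing outcomes by $\sqrt\varepsilon$ shows that $\mathscr W_{d,\varepsilon}(\delta)=\varepsilon\,\mathscr W_{d,1}(\delta/\sqrt\varepsilon)$. We therefore take $\varepsilon=1$ and drop the subscript, except in Secs. 4 and 6.

**Entropic Optimal Transport.** We use the following standard facts for boundedly supported $\mu,\nu$ (Feydy et al., 2019; Lavenant et al., 2024, Sec. 2). Let $k(y,y')=e^{-|y-y'|^2/2}$. For all bounded measurable $f,g$,

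$$\mathrm{OT}(\mu,\nu)\ge\int f\,d\mu+\int g\,d\nu-\log\iint e^{f(y)+g(y')}k(y,y')\,d\mu(y)\,d\nu(y').\tag{1}$$

There are continuous potentials $f,g$ such that the optimal plan has density $e^{f(y)+g(y')}k(y,y')$ with respect to $\mu\otimes\nu$, and $\mathrm{OT}(\mu,\nu)=\int f\,d\mu+\int g\,d\nu$. When $\mu=\nu$, one can take $f=g$.

Let $f_a$ be this common potential for $\mu=\nu=P_a$. We lift the self-transport plan of $P_a$ to pairs of units by setting

$$\Gamma_a=\gamma_a\cdot(Q\otimes Q),\qquad \gamma_a(\omega,\omega')=e^{f_a(Y_a)+f_a(Y_a')}k(Y_a,Y_a'),\qquad \Delta_a=Y_a'-Y_a .$$

Then $\Gamma_a$ is a symmetric coupling of $Q$ with itself. Carrying a plan along a coupling in this way is the shadow construction of Eckstein & Nutz (2022).

## 3 Individual Effects and Self-Transport

Our first lemma bounds the excess of the STE over $\|\tau\|_2^2/2$ by the alignment between a unit's effect and its self-transport displacement.

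**Lemma 3.1 (Alignment bound).** *Every population satisfies*

$$\mathrm{STE}\le\tfrac12\|\tau\|_2^2+\tfrac12\sum_{a\in\{0,1\}}\mathbb E_{\Gamma_a}\psi(\tau\cdot\Delta_a),\tag{2}$$

$$\mathrm{STE}\le\tfrac12\|\tau\|_2^2+\tfrac12\big(\mathbb E_{\Gamma_1}[\tau\cdot\Delta_1]-\mathbb E_{\Gamma_0}[\tau\cdot\Delta_0]\big).\tag{3}$$

The displacement $\Delta_a$ can have length about $\sqrt d$. The next lemma shows that its component along a direction chosen by the unit is essentially at most $\kappa\sqrt d$.

**Lemma 3.2 (Decomposition of the displacement).** *Let $(\omega,\omega')\sim\Gamma_a$, and let $N\sim\mathcal N(0,I_d)$ be independent of this pair. There is a random vector $G$, a function of $(\omega,\omega',N)$, such that*

1. $\mathbb E[\Delta_a-G\mid\omega]=0$ *and* $\|\tau\cdot(\Delta_a-G)\|_2\le\|\tau\|_2$;
2. $\mathbb E|G|^2=\kappa^2d$, *and* $\|G\|_r\le2\|N\|_r$ *for all* $r\ge1$;
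3. $\mathbb E(|G|^2-\kappa^2d)_+\le d^{3/4}$.

*In addition,* $\mathbb E\,e^{|\Delta_a|^2/4}\le2^{d/2}$.

Both lemmas are proved in Appx. A. To construct $G$, we condition on the midpoint of the Schrödinger bridge, which makes its two endpoints independent (Léonard, 2014). This device is also known as the Hubbard–Stratonovich transformation. The exponential moment follows from the Fourier argument in Feng (2026, Prop. 5.2). That proposition bounds the mean squared drift $\mathbb E|\mathbb E[\Delta_a\mid Y_a]|^2$ by $d/2$, and parts 1 and 2 improve this to $(3-2\sqrt2)d$.

## 4 Worst-Case Sinkhorn Treatment Effect

We now restore a general $\varepsilon>0$. The upper bounds below follow from Sec. 3, and the lower bounds from the populations of Sec. 5. Proofs are in Appx. C.

### 4.1 Exact Law in High Dimension

**Theorem 4.1 (The $\log\cosh$ law).** *For all $d$ and $\varepsilon$, every population satisfies*

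$$\mathrm{STE}\le\varepsilon\,\mathbb E\,\psi\big(\kappa|\tau|\sqrt{d/\varepsilon}\big)+\tfrac12\|\tau\|_2^2+2d^{3/8}\sqrt\varepsilon\,\|\tau\|_2.\tag{4}$$

*For every effect profile $x$,*

$$\lim_{d\to\infty}\frac1\varepsilon\,\mathscr W_{d,\varepsilon}\big(x\sqrt{\varepsilon/d}\big)=\int_0^1\log\cosh\big((\sqrt2-1)\,x(u)\big)\,du .\tag{5}$$

In (5), the mean squared individual effect tends to zero, and so does $W_2(P_1,P_0)$. The STE can nevertheless remain of order $\varepsilon$.

### 4.2 Worst Case in Every Dimension

In fixed dimension, the rarity of an effect also matters. Define

$$\mathscr B_{d,\varepsilon}(\delta)=\int_0^1\left\{\delta(u)^2+\varepsilon\,\psi\left(\delta(u)\sqrt{\frac{d+\log(1/u)}{\varepsilon}}\right)\right\}du .$$

**Theorem 4.2 (Universal characterization).** *There is a universal $c>0$ such that, for all $d\ge1$, all $\varepsilon>0$, and every effect profile $\delta$,*

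$$c\,\mathscr B_{d,\varepsilon}(\delta)\le\mathscr W_{d,\varepsilon}(\delta)\le4\,\mathscr B_{d,\varepsilon}(\delta).$$

*In particular,* $\ \sup_{\varepsilon>0}\mathscr W_{d,\varepsilon}(\delta)\asymp\int_0^1\delta(u)^2\{d+\log(1/u)\}\,du$.

The last integral is finite exactly when $\delta$ belongs to $L^2\log L$. If a fraction $p$ of units is moved by at most $\delta$ and the rest are unaffected, the worst case over $\varepsilon$ has order $p\delta^2\{d+\log(1/p)\}$. The corresponding worst case for $W_2^2$ is $p\delta^2$.

### 4.3 Comparison with Wasserstein Distances

All suprema here are over boundedly supported $\mu\ne\nu$ on $\mathbb R^d$. Let $A_{d,q}=\sup 2S_\varepsilon(\mu,\nu)/W_q^2(\mu,\nu)$, which by scaling does not depend on $\varepsilon$.

**Corollary 4.3 (Sharp comparisons).**

1. *For $2<q\le\infty$, we have $A_{d,q}\asymp d+1/(q-2)$ and $\lim_{d\to\infty}A_{d,q}/d=3-2\sqrt2$. Moreover, $A_{d,2}=\infty$ and $A_{d,\infty}\le1+(1+\kappa\sqrt d)^2$.*

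2. *For all $w>0$,*
$$\sup_{W_2(\mu,\nu)\le w}S_\varepsilon(\mu,\nu)\asymp w^2+\min\Big\{w^2\big(d+\log_+(\varepsilon/w^2)\big),\ w\sqrt{\varepsilon d}\Big\}.$$
*If $w=x\sqrt{\varepsilon/d}$ for a fixed number $x>0$, the supremum converges to $\varepsilon\psi(\kappa x)$ as $d\to\infty$.*

3. *We always have $S_\varepsilon\le\frac12W_2^2+\kappa\sqrt{\varepsilon d}\,W_2$. No smaller constant than $\kappa$ works in all dimensions.*

### 4.4 Inference on Individual Effects

Let $\underline S_n\ge0$ be a lower confidence bound for the STE, such as the positive part of the Wald bound of Agarwal & Luedtke (2026, Sec. 4.1) under their conditions. Since $W_q(P_1,P_0)\le\|\tau\|_q$, Cor. 4.3 shows that on the event $\{\underline S_n\le\mathrm{STE}\}$,

$$\|\tau\|_2\ge\sqrt{2\underline S_n+\kappa^2\varepsilon d}-\kappa\sqrt{\varepsilon d},\qquad \|\tau\|_\infty^2\ge\frac{2\underline S_n}{1+(1+\kappa\sqrt d)^2}.$$

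These two bounds jointly inherit the coverage of $\underline S_n$. They require no assumption on the dependence between $Y_0$ and $Y_1$, and no estimate of an unregularized transport cost.

## 5 Extremal Populations

Populations can be combined by placing them far apart.

**Lemma 5.1 (Separated strata).** *Let $Q_1,\dots,Q_J$ be populations, and let $w_1,\dots,w_J$ be positive weights summing to one. Translate both outcomes of $Q_j$ by $jLe_1$ and mix with weights $w_j$. As $L\to\infty$, the STE of the mixture converges to $\sum_jw_j\,\mathrm{STE}(Q_j)$.*

Shifts and dilations then suffice to attain the order of the worst case.

**Proposition 5.2 (Dilations).** *There is a universal $c_0>0$ with the following property. For all $d\ge1$, $p\in(0,1]$, and numbers $\delta\ge0$, some population has $|\tau|\le\delta$, $Q(\tau\ne0)\le p$, and*

$$\mathrm{STE}\ge c_0\,p\,\Big\{\delta^2+\psi\big(\delta\sqrt{d+\log(1/p)}\big)\Big\}.$$

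We dilate either an error-correcting code or a rare atom. The scale is the one at which self-transport switches from leaving a unit in place to sending it far away. Near this transition, which resembles that of the random energy model (Derrida, 1981), a small dilation changes the plan substantially.

The exact constant requires a switch between two opposite directions.

**Proposition 5.3 (Competing centers).** *For every number $x>0$, there are finitely supported populations $Q_d$ in dimension $d$ with $|\tau|\le x/\sqrt d$ and $\liminf_{d\to\infty}\mathrm{STE}(Q_d)\ge\psi(\kappa x)$.*

Here each unit lies near the midpoint of two random centers, and treatment moves it slightly from one toward the other. Self-transport pairs it with a unit that shares one of its centers. Both propositions and the lemma are proved in Appx. B.

## 6 Conclusion

The STE can overstate individual effects by a factor governed by the outcome dimension and by the rarity of the effects. We determined this factor up to constants in general, and exactly in high dimension. These findings concern the magnitude of the STE and do not affect the validity of tests of $P_1=P_0$. They are also worst-case statements. If each $P_a$ has support of diameter at most $D$, then (2) gives $2\,\mathrm{STE}\le(1+D^2/\varepsilon)\|\tau\|_2^2$, so large inflation requires $\varepsilon\ll D^2$. We leave open the exact value of $A_{d,\infty}$ for fixed $d$ and the best coefficient of $\log(1/p)$ for rare effects.

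# Appendix

Throughout, $\varepsilon=1$.

## A Self-Transport Bounds

### A.1 Proof of Lemma 3.1

**Step 1: A trial coupling.** Integrals in this proof are with respect to $Q\otimes Q$. By construction,

$$\mathrm{OT}(P_a,P_a)=\int\gamma_a\big(\tfrac12|\Delta_a|^2+\log\gamma_a\big).$$

Let $\bar\gamma=(\gamma_0+\gamma_1)/2$. Under this density, $(Y_0,Y_1')$ couples $P_0$ and $P_1$. The data processing inequality gives

$$\mathrm{OT}(P_0,P_1)\le\int\bar\gamma\big(\tfrac12|Y_1'-Y_0|^2+\log\bar\gamma\big).$$

Put $U_a=\Delta_a\cdot(\tau'-\tau)$. Since $\Delta_1=\Delta_0+\tau'-\tau$,

$$|Y_1'-Y_0|^2+|Y_1-Y_0'|^2=|\tau|^2+|\tau'|^2+2\Delta_0\cdot\Delta_1,\qquad \Delta_0\cdot\Delta_1=|\Delta_0|^2+U_0=|\Delta_1|^2-U_1 .$$

By symmetry of $\bar\gamma$, the transport cost of the trial coupling is therefore

$$\tfrac12\|\tau\|_2^2+\tfrac14\int\gamma_0(|\Delta_0|^2+U_0)+\tfrac14\int\gamma_1(|\Delta_1|^2-U_1).$$

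Write $\gamma_0=(1+r)\bar\gamma$ and $\gamma_1=(1-r)\bar\gamma$, and let $I(r)=\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)$. Subtracting half of each self-transport cost yields

$$\mathrm{STE}\le\tfrac12\|\tau\|_2^2+\int\Big\{\tfrac14(\gamma_0U_0-\gamma_1U_1)-\bar\gamma\,I(r)\Big\}.\tag{6}$$

We have $-U_a=\tau\cdot\Delta_a+\tau'\cdot(-\Delta_a)$, and the two summands have the same law under $\Gamma_a$. Dropping $I\ge0$ from (6) proves (3).

**Step 2: A pointwise bound.** Note that $U_1-U_0=|\tau'-\tau|^2\ge0$. Let $U$ be the point of $[U_0,U_1]$ nearest to zero. Then $|U|\le\min(|U_0|,|U_1|)$ and

$$\gamma_0U_0-\gamma_1U_1\le(\gamma_0-\gamma_1)U=2\bar\gamma rU .$$

The Legendre transform of $I$ is $\psi$. Hence the integrand in (6) is at most

$$\bar\gamma\,\{rU/2-I(r)\}\le\bar\gamma\,\psi(U/2)\le\tfrac12\gamma_0\,\psi(U_0/2)+\tfrac12\gamma_1\,\psi(U_1/2).$$

Convexity of $\psi$ and the decomposition of $-U_a$ give $\mathbb E_{\Gamma_a}\psi(U_a/2)\le\mathbb E_{\Gamma_a}\psi(\tau\cdot\Delta_a)$. This proves (2). ∎

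### A.2 Proof of Lemma 3.2

We drop the subscript $a$.

**Step 1: Conditional independence.** Let $Z=(Y+Y'+N)/2$. By the parallelogram law, the density of $(\omega,\omega',Z)$ with respect to $Q\otimes Q\otimes\mathrm{Leb}$ is proportional to

$$e^{f(Y)+f(Y')-\frac12|Y-Y'|^2-\frac12|2Z-Y-Y'|^2}=e^{f(Y)-|Y-Z|^2}\,e^{f(Y')-|Y'-Z|^2}.$$

Thus $\omega$ and $\omega'$ are i.i.d. given $Z$. Define

$$V=Y-\mathbb E[Y\mid Z],\qquad V'=Y'-\mathbb E[Y\mid Z],\qquad B=2(\mathbb E[Y\mid Z]-Z).$$

Then $N=-(B+V+V')$ and $\Delta=V'-V$. Consequently,

$$N_0:=\mathbb E[N\mid Z]=-B,\qquad N_1:=\mathbb E[N\mid Z,\omega]=-(B+V),\qquad \mathbb E|B|^2+2\,\mathbb E|V|^2=d .$$

**Step 2: Parts 1 and 2.** Set

$$G=\kappa(B-\sqrt2\,V)=(2-\sqrt2)N_1-N_0 .$$

The first expression gives $\mathbb E|G|^2=\kappa^2d$. The second gives $\|G\|_r\le2\|N\|_r$ by conditional Jensen's inequality. Since $\Delta=2N_1-N_0-N$,

$$\Delta-G=\kappa N_1-(N-N_1).$$

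This has conditional mean zero given $\omega$, because $N$ is independent of $\omega$. As $\tau$ is a function of $\omega$, the variables $\tau\cdot N_1$ and $\tau\cdot(N-N_1)$ are orthogonal. Therefore

$$\mathbb E(\tau\cdot(\Delta-G))^2=\kappa^2\,\mathbb E(\tau\cdot N_1)^2+\mathbb E(\tau\cdot(N-N_1))^2\le\mathbb E(\tau\cdot N)^2=\|\tau\|_2^2 .$$

**Step 3: Part 3.** Let $\Sigma=\mathrm{Cov}(Y\mid Z)$, and put

$$H_0=\mathbb E[|N|^2\mid Z]=|B|^2+2\operatorname{tr}\Sigma,\qquad H_1=\mathbb E[|N|^2\mid Z,\omega]=|B+V|^2+\operatorname{tr}\Sigma .$$

Expanding the squares shows that

$$|G|^2/\kappa^2-d=2(H_1-d)-(H_0-d)-(4+2\sqrt2)\,B\cdot V.\tag{7}$$

Since $\mathrm{Var}\,|N|^2=2d$, we have $\|H_j-d\|_2\le\sqrt{2d}$ for $j=0,1$.

To control $B\cdot V$, observe that $V\cdot V'$ is orthogonal to every square-integrable function of $(Z,\omega)$ or of $(Z,\omega')$. The variable $|N|^2-d-2V\cdot V'$ is a sum of two such functions. Hence the Frobenius norm of $\Sigma$ satisfies

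$$\mathbb E\|\Sigma\|_F^2=\mathbb E(V\cdot V')^2\le\tfrac14\mathrm{Var}\,|N|^2=d/2 .$$

Since $\mathbb E[(B\cdot V)^2\mid Z]=B^\top\Sigma B\le|B|^2\|\Sigma\|_F$, it follows that

$$\mathbb E|B\cdot V|\le\mathbb E\big[|B|\,\|\Sigma\|_F^{1/2}\big]\le\sqrt d\,(d/2)^{1/4}.$$

The $L^1$ norm of (7) is thus at most $\{3\sqrt2+(4+2\sqrt2)2^{-1/4}\}d^{3/4}\le10d^{3/4}$. Its mean is zero, so $\mathbb E(|G|^2-\kappa^2d)_+\le5\kappa^2d^{3/4}\le d^{3/4}$.

**Step 4: The exponential moment.** Let $\alpha=e^{f}P_a$, with Fourier transform $\hat\alpha$. Then

$$\mathbb E\,e^{|\Delta|^2/4}=\iint e^{-|y-y'|^2/4}\,d\alpha\,d\alpha=\int|\hat\alpha(\xi)|^2\frac{e^{-|\xi|^2}}{\pi^{d/2}}\,d\xi\le2^{d/2}\int|\hat\alpha(\xi)|^2\frac{e^{-|\xi|^2/2}}{(2\pi)^{d/2}}\,d\xi .$$

The last integral equals $\iint k\,d\alpha\,d\alpha=1$. ∎

## B Construction of Extremal Populations

### B.1 Proof of Lemma 5.1

Consider any one of the three costs in the STE. Let $\mu_j,\nu_j$ be its translated marginals in stratum $j$, with potentials $f_j,g_j$. For large $L$, the strata have disjoint supports. Mixing their optimal plans bounds the cost of the mixture above by

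$$\sum_jw_j\,\mathrm{OT}(\mu_j,\nu_j)+\sum_jw_j\log(1/w_j).$$

For a lower bound, apply (1) with $f=f_j-\log w_j$ and $g=g_j$ on stratum $j$. The diagonal blocks contribute $\sum_jw_j=1$ to the double integral, and the other blocks contribute $o(1)$ as $L\to\infty$. So the displayed quantity is the limit. Its second sum cancels in the STE. ∎

### B.2 Proof of Proposition 5.2

Assume $\delta>0$. By subadditivity of $\psi(\sqrt{\cdot})$, it suffices to attain a universal multiple of each of

$$p\delta^2,\qquad p\,\psi(\delta\sqrt d),\qquad p\,\psi\big(\delta\sqrt{\log(1/p)}\big)$$

with a separate population, and then to take the best of the three.

Shifting a point mass by $\delta$ gives an STE of $\delta^2/2$. Adding a distant unaffected stratum of weight $1-p$ handles the first quantity, by Lemma 5.1. Now let $\ell$ be $d$ or $\log(1/p)$. If $\ell\le32$ or $\delta^2\ge\ell/16$, then $\psi(\delta\sqrt\ell)\le16\delta^2$ and the same population suffices. We may therefore assume $\ell>32$ and $\delta^2<\ell/16$.

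**Step 1: Dilations.** Let $V$ have a finitely supported law $\rho$ in the unit ball, and define

$$F(\beta)=\max_{\pi\in\Pi(\rho,\rho)}\big\{\beta\,\mathbb E_\pi[V\cdot V']-\mathrm{KL}(\pi\mid\rho\otimes\rho)\big\},\qquad\beta\ge0 .$$

This function is convex and nonnegative with $F(0)=0$, so it is nondecreasing. For $(Y_0,Y_1)=(sV,rV)$ with $r>s>0$, expanding the quadratic cost gives

$$\mathrm{STE}=\tfrac12F(r^2)+\tfrac12F(s^2)-F(rs).$$

(The example in Sec. 1 is the case $V=\pm1$, for which $F=\psi$.)

Suppose that $F''\ge\lambda$ on $[\beta_0-1,\beta_0+1]$ for some $\beta_0\ge\ell/32$. Since $\delta^2<2\beta_0$, we can choose $r>s>0$ with $r-s=\delta$ and $r^2+s^2=2\beta_0$. Then $|\tau|\le\delta$ and $rs\le\beta_0$, while

$$y:=(r^2-s^2)/2\ge\delta\sqrt{\beta_0/2}\ge\delta\sqrt\ell/8 .$$

It follows that

$$\mathrm{STE}\ge\tfrac12F(\beta_0+y)+\tfrac12F(\beta_0-y)-F(\beta_0)\ge\frac\lambda2\min(y^2,y)\ge\frac\lambda{128}\,\psi(\delta\sqrt\ell).\tag{8}$$

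**Step 2: A code, for $\ell=d$.** We use the Gilbert–Varshamov argument. Let $\mathcal C$ be a subgroup of $\{\pm1\}^d$ that is maximal subject to having minimum Hamming distance at least $d/4$. Every point of the cube is at distance less than $d/4$ from $\mathcal C$, since otherwise its coset could be added. Hoeffding's inequality then gives $|\mathcal C|\ge e^{d/8}$.

Let $V$ be uniform on $\mathcal C/\sqrt d$. By group invariance, the law proportional to $e^{\beta V\cdot V'}\rho\otimes\rho$ has marginals $\rho$. Hence $F(\beta)=\log\mathbb E\,e^{\beta T}$, where $T=V\cdot\mathbf 1/\sqrt d$. Here $T=1$ at the identity and $T\in[-1,1/2]$ elsewhere.

Let $\theta(\beta)$ be the probability of $\{T=1\}$ after tilting by $e^{\beta T}$. Its log-odds has derivative in $[1/2,2]$ and equals $-\log(|\mathcal C|-1)\le-d/16$ at $\beta=0$. So the log-odds vanishes at some $\beta_0\ge d/32$ and lies in $[-2,2]$ for $|\beta-\beta_0|\le1$. On this interval, the tilted variance of $T$ satisfies $F''\ge\theta(1-\theta)/4\ge1/40$. Apply (8), and add a distant unaffected stratum of weight $1-p$.

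**Step 3: A rare atom, for $\ell=\log(1/p)$.** Let $V=e_1$ with probability $p$ and $V=0$ otherwise, so that $Q(\tau\neq0)=p$. Write $p\theta$ for the mass that the optimal coupling puts on $(e_1,e_1)$. Then $F'=p\theta$, and the first-order condition is

$$\beta=\log\frac{\theta(1-2p+p\theta)}{p(1-\theta)^2},\qquad\text{so that}\qquad\frac1{\theta(1-\theta)}\le\frac{d\beta}{d\theta}\le\frac2{\theta(1-\theta)} .$$

We have $\theta=1/2$ at $\beta_0=\log((2-3p)/p)\ge\ell$. The log-odds of $\theta$ is 1-Lipschitz in $\beta$. Thus $F''\ge p\theta(1-\theta)/2\ge p/20$ for $|\beta-\beta_0|\le1$, and (8) completes the proof. ∎

### B.3 Proof of Proposition 5.3

**Step 1: A lower bound for finite populations.** Let $Q$ be uniform over $n\ge1$ units $i$, with outcomes $Y_0(i),Y_1(i)$. For $a,b\in\{0,1\}$, put

$$D_{ab}(i)=\sum_{i'}k\big(Y_a(i),Y_b(i')\big).$$

A bar denotes an average over $i$. Taking $f=g=0$ in (1) gives $\mathrm{OT}(P_0,P_1)\ge-\log(\overline{D_{01}}/n)$.

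We bound the self-transport costs by a form of the variational argument in Feydy et al. (2019). The measure $\alpha=e^{f_a}P_a$ satisfies $\iint k\,d\alpha\,d\alpha=1$. Jensen's inequality, followed by the Cauchy–Schwarz inequality for the positive definite kernel $k$, gives

$$\tfrac12\mathrm{OT}(P_a,P_a)+\overline{\log(D_{aa}/n)}\le\log\iint k\,d\alpha\,dP_a\le\tfrac12\log(\overline{D_{aa}}/n).$$

Combining these bounds, the terms $\log n$ cancel and

$$\mathrm{STE}\ge-\log\overline{D_{01}}+\sum_a\Big(\overline{\log D_{aa}}-\tfrac12\log\overline{D_{aa}}\Big).$$

Let $M>0$ and $M'=M\cosh(\kappa x)$. Using $\log z\le z-1$, we obtain

$$\mathrm{STE}\ge\psi(\kappa x)-\overline R,\qquad R:=\frac{D_{01}}M-1+\sum_a\Big\{\frac12\Big(\frac{D_{aa}}{M'}-1\Big)-\log\frac{D_{aa}}{M'}\Big\}.\tag{9}$$

**Step 2: The units.** Let $\mathbb S=\{u\in\mathbb R^d: d/2-1/d\le|u|^2\le d/2\}$. By Stirling's formula, $\mathrm{vol}(\mathbb S)=(\pi e)^{d/2}e^{o(d)}$. Set $m=e^{2d/5}$ and $\lambda=m/(2^d\,\mathrm{vol}(\mathbb S))$.

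Take independent Poisson processes $\mathcal Z_-$ and $\mathcal Z_+$ on $\mathbb R^d$, each of intensity $\lambda$. A unit is a pair of centers $(z_-,z_+)\in\mathcal Z_-\times\mathcal Z_+$ with $u:=(z_+-z_-)/2\in\mathbb S$. With $t_1=-t_0=x/\sqrt2$, its outcomes are

$$Y_a=z_-+(1+t_a/d)\,u=z_+-(1-t_a/d)\,u .$$

Then $|\tau|=\sqrt2\,x|u|/d\le x/\sqrt d$. We restrict to finitely many units in Step 4.

We compute expected sums over units by the Mecke equation (Last & Penrose, 2017, Thm. 4.1), applied to each process. For nonnegative $\phi$, it states that

$$\mathbb E\sum_i\phi(i)=\lambda^2\iint\mathbf 1\{u\in\mathbb S\}\,\mathbb E^\circ\phi(z_-,z_+)\,dz_-\,dz_+,$$

where $\mathbb E^\circ$ is the expectation after adding the fixed points $z_-,z_+$ to their respective processes. All estimates below are uniform in these points, with $x$ fixed and $d\to\infty$.

**Step 3: The sums $D_{ab}$.** Under $\mathbb E^\circ$, we split $D_{ab}$ into three parts.

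*The unit itself* contributes at most $1$, and exactly $1$ when $a=b$.

*Units sharing neither center* have expected contribution $\lambda m(2\pi)^{d/2}$, as follows by integrating over $z_-'$ with $u'$ fixed. This equals $m^2(2e)^{-d/2}e^{o(d)}$. It tends to zero because $\frac45<\frac12\log(2e)=0.846\ldots$

*Units sharing exactly one center* contribute a sum that we call $D^{\rm sh}_{ab}$. For each choice of the shared center $z_\mp$, their vectors $u'$ form a uniform Poisson process on $\mathbb S$ of total mass $m$. These two processes are independent. Let $T$ be the cosine of the angle between $u$ and $u'$, and put $\sigma=(t_a+t_b)/2$. A unit sharing $z_\mp$ contributes

$$\exp\Big\{-\tfrac12\big|(1\pm t_a/d)u-(1\pm t_b/d)u'\big|^2\Big\}=\exp\big\{-(d/2\pm\sigma)(1-T)+O(1/d)\big\}.$$

For uniform $u'$, the density of $T$ is proportional to $(1-t^2)^{(d-3)/2}$, with normalizing constant of order $\sqrt d$. The function $t-1+\log(1-t^2)$ has its unique maximum on $(-1,1)$ where $1-t^2=2t$, that is, at $t=\kappa$. Choose

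$$M=2m\,\mathbb E\,e^{-d(1-T)/2}.$$

By Laplace's method, the law of $T$ tilted by $e^{dT/2}$ concentrates at $\kappa$, and

$$\frac{\log M}d\to\frac25+\frac{\kappa-1+\log(2\kappa)}2=0.0129\ldots>0 .$$

In particular, $M\to\infty$. Adding the contributions of the two centers gives

$$\mathbb E^\circ D^{\rm sh}_{ab}=(1+o(1))\,M\cosh\big((1-\kappa)\sigma\big).$$

If $a\ne b$, then $\sigma=0$. If $a=b$, then $(1-\kappa)|\sigma|=\kappa x$. Thus $\mathbb E^\circ D_{01}=(1+o(1))M$, while $\mathbb E^\circ D_{aa}$ and $\mathbb E^\circ D^{\rm sh}_{aa}$ both equal $(1+o(1))M'$.

The variable $D^{\rm sh}_{aa}$ is a Poisson sum of terms in $[0,1]$, so its variance is at most its mean. By Chebyshev's inequality, $D^{\rm sh}_{aa}\ge(1-M^{-1/4})\,\mathbb E^\circ D^{\rm sh}_{aa}$ outside an event of probability $O(M^{-1/2})$. Since $D_{aa}\ge1+D^{\rm sh}_{aa}$,

$$\mathbb E^\circ\Big[-\log\frac{D_{aa}}{M'}\Big]\le o(1)+O(M^{-1/2}\log M')=o(1).$$

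Together, these estimates give $\mathbb E^\circ R\le\eta_d$ for some positive sequence $\eta_d\to0$.

**Step 4: A finite realization.** Fix a large $d$, and keep only the units with both centers in $[0,L]^d$. This can only decrease each $D_{ab}$, so the upper bounds on their means persist. A unit whose centers are both more than $\sqrt{2d}$ from the boundary keeps all of $D^{\rm sh}_{aa}$. For such a unit, the bound $\mathbb E^\circ R\le\eta_d$ therefore still holds.

For the other units, $D_{aa}\ge1$ shows that $\mathbb E^\circ R$ is bounded above uniformly in $L$. Their share of the expected number of units vanishes as $L\to\infty$. As $R$ is bounded below, the Mecke equation applies, and for large $L$ it gives

$$\mathbb E\sum_i\{R(i)-2\eta_d\}<0 .$$

Some realization thus has $1\le n<\infty$ and $\overline R<2\eta_d$. By (9), its STE is at least $\psi(\kappa x)-2\eta_d$. ∎

## C Proofs of the Worst-Case Laws

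### C.1 Proof of Theorem 4.1

Take $G$ from Lemma 3.2. Since $\psi$ is even, nondecreasing on $[0,\infty)$, and 1-Lipschitz,

$$\psi(\tau\cdot\Delta_a)\le\psi(\kappa\sqrt d\,|\tau|)+|\tau|\,(|G|-\kappa\sqrt d)_++|\tau\cdot(\Delta_a-G)| .$$

We have $(|G|-\kappa\sqrt d)_+^2\le(|G|^2-\kappa^2d)_+$. By the Cauchy–Schwarz inequality and Lemma 3.2, the last two terms have total expectation at most $(d^{3/8}+1)\|\tau\|_2$. Substituting in (2) proves (4).

If the population obeys $x/\sqrt d$, the first term of (4) is at most $\int_0^1\psi(\kappa x(u))\,du$. The other two are $O(d^{-1/8})$. This gives the upper bound in (5).

For the lower bound, take $J$ strata of weight $1/J$. In stratum $j<J$, use Prop. 5.3 with the number $x(j/J)$, or no effect if that number is zero. Leave stratum $J$ unaffected. An effect larger than $x(u)/\sqrt d$ can occur only in strata with $j/J<u$, so the mixture obeys $x/\sqrt d$. By Lemma 5.1,

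$$\liminf_{d\to\infty}\mathscr W_{d,1}(x/\sqrt d)\ge\frac1J\sum_{j<J}\psi\big(\kappa x(j/J)\big)\ge\int_{1/J}^1\psi(\kappa x(u))\,du .$$

Let $J\to\infty$. ∎

### C.2 Proof of Theorem 4.2

Write $\ell(u)=d+\log(1/u)$.

**Upper bound.** By Lemma 3.2 and Markov's inequality, $\Gamma_a(|\Delta_a|>2\sqrt{\ell(u)})\le u$. The population obeys $\delta$, and both $\delta$ and $\ell$ are nonincreasing. Bounding a joint probability by the smaller marginal probability therefore gives, for $s,t\ge0$,

$$\Gamma_a(|\tau|>s,\ |\Delta_a|>t)\le\mathrm{Leb}\{u\in(0,1):\delta(u)>s,\ 2\sqrt{\ell(u)}>t\}.$$

Integrate this against $\partial_s\partial_t\{\psi(st)\}\ge0$ to obtain

$$\mathbb E_{\Gamma_a}\psi(|\tau||\Delta_a|)\le\int_0^1\psi(2\delta\sqrt\ell)\,du\le4\int_0^1\psi(\delta\sqrt\ell)\,du .$$

The upper bound now follows from (2).

**Lower bound.** For $j=1,\dots,J$, give weight $2^{-j/2}/4$ to the population of Prop. 5.2 with $p=2^{-j/2}$ and effect bound $\delta(2^{-j})$. These weights sum to less than one. Give the remaining weight to an unaffected stratum.

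The affected units of stratum $j$ have total mass at most $2^{-j-2}$. An effect larger than $\delta(u)$ requires $2^{-j}<u$, so the mixture obeys $\delta$.

Let $b(u)$ be the integrand of $\mathscr B_{d,1}(\delta)$, which is nonincreasing. In stratum $j$, we have $d+\log(1/p)\ge\ell(2^{-j})/2$. By Lemma 5.1,

$$\mathscr W_{d,1}(\delta)\ge\frac{c_0}8\sum_{j=1}^J2^{-j}\,b(2^{-j})\ge\frac{c_0}8\int_{2^{-J}}^1b(u)\,du .$$

Let $J\to\infty$. The last assertion of the theorem follows by monotone convergence, since $\varepsilon\psi(z/\sqrt\varepsilon)\uparrow z^2/2$ as $\varepsilon\uparrow\infty$. ∎

### C.3 Proof of Corollary 4.3

For each upper bound, let $Q$ be an optimal coupling for the relevant Wasserstein distance, and let $\delta$ be the decreasing rearrangement of $|\tau|$.

**Part 1.** Put $r=q/(q-2)$, with $r=1$ if $q=\infty$. The $L^r(0,1)$ norm of $\log(1/u)$ is at most $r$. Thm. 4.2 and Hölder's inequality give $2\,\mathrm{STE}\le4(2+d+r)\|\tau\|_q^2$.

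Conversely, apply Prop. 5.2 with $p=e^{-r}$ and effect bound $(d+r)^{-1/2}$. Then $\mathrm{STE}\ge c_0p\,\psi(1)$ and $W_q^2\le p^{2/q}/(d+r)$. Since $p^{1-2/q}=1/e$, we conclude that $A_{d,q}\asymp d+r\asymp d+1/(q-2)$. As $A_{d,2}\ge A_{d,q}$ for all $q>2$, it follows that $A_{d,2}=\infty$.

For the asymptotic constant, combine (2), the bound $\psi(z)\le z^2/2$, Lemma 3.2, and Hölder's inequality. With $G_a$ the vector for arm $a$, they give

$$2\,\mathrm{STE}\le\|\tau\|_q^2\Big\{1+\max_a\big(1+\|G_a\|_{2r}\big)^2\Big\}.$$

For $r=1$, this is the stated bound on $A_{d,\infty}$. For general $r$, let $H=(|G_a|^2-\kappa^2d)_+$. Parts 2 and 3 of Lemma 3.2 give

$$\mathbb EH^r\le(\mathbb EH)^{1/2}(\mathbb EH^{2r-1})^{1/2}\le C_r\,d^{\,r-1/8},$$

where $C_r$ depends only on $r$. Hence $\|G_a\|_{2r}^2\le\kappa^2d+o(d)$, uniformly over populations, and $\limsup_dA_{d,q}/d\le\kappa^2$. Prop. 5.3 gives $\liminf_dA_{d,q}/d\ge2\psi(\kappa x)/x^2$, which tends to $\kappa^2$ as $x\downarrow0$.

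**Part 2.** Suppose $\int_0^1\delta^2\le w^2$. The Cauchy–Schwarz inequality gives $\int_0^1\psi(\delta\sqrt\ell)\le w\sqrt{d+1}$. If $w<1$, we also split the integral at $u=w^2$. With $\ell_w=d+\log(1/w^2)$,

$$\int_0^1\psi(\delta\sqrt\ell)\le\int_0^{w^2}\delta\sqrt\ell+\int_{w^2}^1\delta^2\ell\le w^2\sqrt{\ell_w+1}+w^2\ell_w .$$

If $w\ge1$, the minimum in the statement is $w\sqrt d$. In both cases, Thm. 4.2 gives the upper bound.

For the lower bound when $w^2d\ge1/2$, use Prop. 5.2 with $p=1$ and effect bound $w$. Otherwise, use it with $p=w^2\ell_w\le1/2+1/e$ and effect bound $\ell_w^{-1/2}$. Then $W_2\le w$ and $d+\log(1/p)=\ell_w-\log\ell_w\ge\ell_w/2$. So the STE is at least $c_0\,\psi(2^{-1/2})\,w^2\ell_w$.

The limit at $w=x/\sqrt d$ follows from (4), concavity of $\psi(\sqrt\cdot)$, and Prop. 5.3.

**Part 3.** By Lemma 3.2, $|\mathbb E_{\Gamma_a}[\tau\cdot\Delta_a]|=|\mathbb E[\tau\cdot G_a]|\le\kappa\sqrt d\,\|\tau\|_2$. Substituting in (3) proves the inequality. If it held with $\kappa'$ in place of $\kappa$ in all dimensions, Prop. 5.3 would give $\psi(\kappa x)\le\kappa'x$ for every $x>0$. Letting $x\to\infty$ shows that $\kappa'\ge\kappa$. ∎
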